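\documentclass[a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{microtype}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf T}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\opt}{\omega^{\mathrm{opt}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\bfseries A priori overrelaxation of the Sinkhorn algorithm \\ with unbounded speed-up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the asymptotic rate of the Sinkhorn algorithm from below without knowing the solution. The bounds cover arbitrary cost matrices with noisy entries, and transport from sampled or gridded points to an arbitrary point cloud in any dimension. They give explicit relaxation parameters whose guaranteed speed-up grows without bound for fine discretizations and small regularization. For two clouds of equal size the guarantee depends neither on the dimension nor on the number of points.
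\end{abstract}

\section{Introduction and statement of result}

Entropic regularization turns discrete optimal transport into a matrix scaling problem~\cite{Cuturi}. The data are a cost matrix $C\in\R^{m\times n}$ with $m,n\ge2$, a regularization parameter $\eps>0$, and probability vectors $a\in\R^m$, $b\in\R^n$ with positive entries. With $K_{ij}=\exp(-C_{ij}/\eps)$, one looks for positive vectors $u,v$ such that
\begin{equation}\label{eq: problem}
P=\diag(u)K\diag(v)\quad\text{satisfies}\quad P\ones=a,\qquad P^\T\ones=b .
\end{equation}
The matrix $P$ exists and is unique~\cite{Sinkhorn}. The relaxed Sinkhorn algorithm~\cite{PCVS,TCDP} approximates it by
\begin{equation}\label{eq: iteration}
u_{\ell+1}=u_\ell^{1-\omega}\circ\Big(\frac{a}{Kv_\ell}\Big)^{\omega},\qquad
v_{\ell+1}=v_\ell^{1-\omega}\circ\Big(\frac{b}{K^\T u_{\ell+1}}\Big)^{\omega},
\end{equation}
with componentwise products, quotients and powers. The standard algorithm is the case $\omega=1$. The local behavior of~\eqref{eq: iteration} is governed by the second largest singular value $\vartheta\in[0,1)$ of $\diag(a)^{-1/2}P\diag(b)^{-1/2}$, through Young's theory of successive overrelaxation~\cite{Young}.

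\begin{theorem}[see~\cite{TCDP} and {\cite[Theorem~1]{LRSU}}]\label{thm: local}
Let $\vartheta>0$ and $\opt=2/(1+\sqrt{1-\vartheta^2})$. For $0<\omega<2$ the iteration~\eqref{eq: iteration} converges locally, with asymptotic rate
\begin{equation}\label{eq: rate}
\rho(\omega)=\begin{cases}\frac14\big(\omega\vartheta+\sqrt{\omega^2\vartheta^2-4(\omega-1)}\big)^2 &\text{if }\omega\le\opt,\\ \omega-1&\text{if }\omega\ge\opt.\end{cases}
\end{equation}
In particular $\rho(1)=\vartheta^2$, and $\rho$ is smallest at $\opt$.
\end{theorem}

The difficulty in using this theorem is that $\vartheta$ is a function of the unknown $P$. Lehmann, von Renesse, Sambale and Uschmajew~\cite{LRSU} observed that a \emph{lower} bound on $\vartheta$ is enough to certify acceleration, and proved one for $K$ of full rank. Their bound decays quadratically with the smallest singular value of $K$. As they point out, it typically certifies only parameters very near one, whereas the useful ones are near two. We know of no later improvement. The convergence theory mostly bounds the rate from above~\cite{FL,CDV,CCGT,He}, and the matching lower bounds concern particular instances, such as Gaussian marginals~\cite{CDV} or specially constructed matrices~\cite{He}. Parameters near two have therefore been chosen by heuristics~\cite{TCDP,LRSU}.

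In this paper we prove a priori bounds $1-\vartheta^2\lesssim\delta$ with $\delta$ explicit and small, in three settings. The subscripts $\max$ and $\min$ denote the extreme entries of a vector. The \emph{score} of a real random variable $\xi$ with density $f\in W^{1,1}(\R)$ is $S=-f'(\xi)/f(\xi)$.

\medskip\noindent\textbf{(A) Noisy costs.}
Let $C=C^0-Z$, where $C^0$ is any fixed matrix and the $Z_{ij}$ are independent with scores $S_{ij}$. Put $\beta=\E\max_{i,j}S_{ij}$ and
\begin{equation}\label{eq: delta A}
\delta=4\beta\eps+3\max(a_{\max},b_{\max}).
\end{equation}
For standard normal noise $\beta\le\sqrt{2\log(mn)}$. For standard Laplace or Gumbel noise $\beta\le1$. The Gumbel case is the scaling problem solved in Gumbel--Sinkhorn networks~\cite{Mena}.

\medskip
In the other two settings $C_{ij}=\frac12\|x_i-y_j\|^2$, and the targets $y_j\in\R^d$ are arbitrary and fixed. We choose a unit vector $e$ and let $\sigma^2>0$ be the variance of $\eta_j=\langle y_j,e\rangle$ under $b$, and $R=\eta_{\max}-\eta_{\min}$.

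\medskip\noindent\textbf{(B) Sampled points.}
Let the $x_i=\xi_ie+x_i'$, $x_i'\perp e$, be independent, not necessarily with the same law. Suppose that, given $x_i'$, the coordinate $\xi_i$ has a density $f_i(\cdot\,|\,x_i')$ with score $S_i$. Put
\[
J=\max_i\E S_i^2,\qquad D=\max_i\E\|f_i(\cdot\,|\,x_i')\|_\infty,\qquad
\gamma=\eps\min\Big(\frac{\sqrt J}{\sigma},\frac{DR}{\sigma^2}\Big),\qquad \kappa=\frac{a_{\max}}{b_{\min}},
\]
with $J=\infty$ if the scores do not exist. We call the marginals \emph{commensurable} if $a=\ones/m$ and $mb$ has integer entries. Uniform marginals with $m=n$ are the main example. Put
\begin{equation}\label{eq: delta B}
\delta=\begin{cases}\gamma+\min(\kappa,\,3\sqrt{\gamma\kappa})&\text{for commensurable marginals,}\\ \gamma+\kappa&\text{otherwise.}\end{cases}
\end{equation}

\noindent\textbf{(C) Gridded points.}
Let the $x_i$ be fixed, and group them by the lines parallel to $e$ on which they lie. Suppose points on the same line are at least $h>0$ apart. Put
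\begin{equation}\label{eq: delta C}
D=\frac1h\sum_{\text{lines}}\ \max_{x_i\in\text{line}}a_i,\qquad \delta=\frac{DR}{\sigma^2}\Big(\eps+\frac{hR}{2}\Big).
\end{equation}
For a histogram on a regular grid of $m=h^{-d}$ points, with $e$ a coordinate direction, $D\le m\,a_{\max}$.

\begin{theorem}\label{thm: main}
In each of the settings \textup{(A)}, \textup{(B)} and \textup{(C)},
\[
\E[1-\vartheta^2]\le\delta .
\]
Let $\delta\le t<1$ and $\omega=2/(1+\sqrt t)$. Then with probability at least $1-\delta/t$, and surely in setting \textup{(C)},
\begin{equation}\label{eq: speedup}
1<\omega\le\opt\qquad\text{and}\qquad \rho(\omega)\le\rho(1)^{1/\sqrt t}.
\end{equation}
\end{theorem}

Asymptotically, one relaxed step is thus worth at least $1/\sqrt t$ standard steps. Take for instance $t=10\,\delta$. When the discretization terms in $\delta$ are of order $\eps$, the speed-up is at least of order $\eps^{-1/2}$. In Section~\ref{sec: examples} we show that this order is optimal, that the term $4\beta\eps$ is sharp up to the factor $4$, and that $\gamma$ is the exact leading term for Gaussian densities.

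The commensurable case needs no assumption on the discretization. For the transport of $n$ standard normal samples to any $n$ points in $\R^d$, with uniform weights, it gives
\[
\E[1-\vartheta^2]\le\eps/\sigma+3\sqrt{\eps/\sigma}\qquad\text{for all $n$, $d$ and $\eps$,}
\]
where $\sigma^2$ is the largest eigenvalue of the covariance matrix of the targets. This includes high dimensions, where the sampled problem is far from its continuous limit. The source points may also be arbitrary if they are jittered along $e$ by normal noise of variance $\eps$, which is the width of the kernel. Then $\gamma\le\sqrt\eps/\sigma$.

Global convergence can be added by the known safeguard of~\cite[Algorithm~1]{TCDP}, which lowers the parameter when a descent test of cost $O(m+n)$ requires it. With a safety margin below $2-\omega$, that method converges from every starting point and uses the target value $\omega$ from some iteration on~\cite[Theorem~1, Proposition~1, Corollary~1]{TCDP}. It therefore has the rate~\eqref{eq: speedup}.

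The result has limitations. As in~\cite{LRSU}, it compares asymptotic rates. In setting (B) it says nothing about incommensurable marginals with $\kappa\ge1$. For uniform marginals with $m=n$ it gives a speed-up of order $\eps^{-1/4}$ only. Some loss is unavoidable there, since $1-\vartheta^2$ can be as large as $\gamma^{2/3}$ up to a constant (Proposition~\ref{prop: two thirds}), but we have not determined the best exponent in $[\frac12,\frac23]$.

The proofs in settings (A) and (B) combine two facts. The plan $P$ is bounded, so on average it cannot respond strongly to a change of random data. On the other hand, a plan with a large gap $1-\vartheta^2$ must respond strongly. The first fact is a positive temperature form of the argument behind the isolation lemma~\cite{MVV,BV}, and is obtained by an integration by parts familiar from spin glasses~\cite{Talagrand}. A related Cram\'er--Rao inequality was used for continuous entropic transport in~\cite{CP}. The second fact is deterministic and is the main new step. Section~\ref{sec: least squares} expresses the gap and the response as least squares problems, and Section~\ref{sec: main} compares them.

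\section{Formulation as least squares problems}\label{sec: least squares}

Write $s=1-\vartheta^2\in(0,1]$. For $z\in\R^n$ define
\[
L_i(z)=\min_{c\in\R}\sum_jP_{ij}(z_j-c)^2,\qquad V(z)=\min_{c\in\R}\sum_jb_j(z_j-c)^2,
\]
and put $L=\sum_iL_i$ and $L_{-i}=L-L_i$. Thus $V(z)$ is the variance of $z$ under $b$, and $L_i(z)/a_i$ is its variance under the normalized $i$-th row of $P$. We have $L(z)=\sum_jb_jz_j^2-\sum_i(Pz)_i^2/a_i$. The matrix defining $\vartheta$ has largest singular value one, with right singular vector $b^{1/2}$. Hence
\begin{equation}\label{eq: gap}
s=\min\{L(z)/V(z)\colon z\text{ not constant}\}.
\end{equation}

For $W\in\R^{m\times n}$ let
\[
Q(W)=\min_{f\in\R^m,\ g\in\R^n}\ \sum_{i,j}P_{ij}(W_{ij}-f_i-g_j)^2 .
\]
The following standard computation shows that $Q$ measures the response of the plan.

\begin{lemma}\label{lem: response}
The matrix $P$ depends smoothly on $K$. If $K$ moves along a differentiable curve with $\dot K_{ij}=W_{ij}K_{ij}$ at some point, then $\langle W,\dot P\rangle=Q(W)$ at that point.
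\end{lemma}

\begin{proof}
Fix $v_n=1$ and drop the redundant last equation in~\eqref{eq: problem}. The Jacobian with respect to $(\log u,\log v)$ is then the matrix of the form $\sum P_{ij}(f_i+g_j)^2$ on $\{g_n=0\}$. It is positive definite, so the implicit function theorem applies. Differentiation gives $\dot P_{ij}=P_{ij}(W_{ij}-f_i-g_j)$ for some $f,g$. The row and column sums of $\dot P$ vanish, and these are the normal equations for $Q(W)$. Therefore $\langle W,\dot P\rangle=\sum(W_{ij}-f_i-g_j)\dot P_{ij}=Q(W)$.
\end{proof}

For a matrix unit $W=E_{ij}$ the response has a combinatorial meaning. Consider the complete bipartite graph on the rows and columns, with edge weights $P_{ij}$ and weighted Laplacian $\mathcal L$. Let $\chi$ be the difference of the unit vectors of row $i$ and column $j$. The normal equations read $\mathcal L(f,-g)=P_{ij}\chi$, so
\[
Q(E_{ij})=P_{ij}(1-P_{ij}r_{ij}),
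\]
where $r_{ij}=\chi^\T\mathcal L^{+}\chi$ is the effective resistance. We use the following classical result; see~\cite[Section~4.2]{LP}.

\begin{theorem*}[Kirchhoff]
Draw a spanning tree $\mathcal T$ with probability proportional to the product of its edge weights. Then the edge $ij$ belongs to $\mathcal T$ with probability $P_{ij}r_{ij}$.
\end{theorem*}

The mean weight of the edges outside $\mathcal T$ is therefore $\sum_{i,j}Q(E_{ij})$. In particular, some spanning tree satisfies
\begin{equation}\label{eq: tree}
\sum_{ij\notin\mathcal T}P_{ij}\le\sum_{i,j}Q(E_{ij}).
\end{equation}

Finally, let $\xi$ have score $S$, and let $F\in C^1(\R)$ be bounded with bounded derivative. Integration by parts gives
\begin{equation}\label{eq: parts}
\E F'(\xi)=\E[S\,F(\xi)].
\end{equation}

\section{Main results}\label{sec: main}

We begin with noisy costs. Here most of the mass of $P$ lies on a tree, and a tree can be cut into balanced parts at a single vertex.

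\begin{theorem}\label{thm: noisy}
Let $w=\max(a_{\max},b_{\max})$. For every positive matrix $K$,
\begin{equation}\label{eq: tree bound}
s\le4\sum_{i,j}Q(E_{ij})+3w .
\end{equation}
In setting \textup{(A)}, $\E s\le4\beta\eps+3w$.
\end{theorem}

\begin{proof}
Put $q=\sum Q(E_{ij})$ and take a tree $\mathcal T$ as in~\eqref{eq: tree}. Give column $j$ the mass $b_j$ and every row the mass zero. Every tree has a centroid, that is, a vertex whose removal leaves components of masses $B_1,B_2,\ldots\le\frac12$. Assign the value $0$ to the centroid and an independent uniform sign to each component. This defines values $f_i$ on the rows and $z_j$ on the columns, and
\[
sV(z)\le L(z)\le\sum_{i,j}P_{ij}(z_j-f_i)^2 .
\]
We average over the signs. On the right, the edges at the centroid contribute at most $w$. The other edges of $\mathcal T$ contribute nothing, and the remaining edges contribute at most $2q$. On the left, the mean of $V(z)$ is $\sum_k(B_k-B_k^2)\ge\frac12(1-w)$. Hence $s(1-w)\le4q+2w$, and~\eqref{eq: tree bound} follows from $s\le1$.

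In setting (A), Lemma~\ref{lem: response} gives $\partial P_{ij}/\partial Z_{ij}=Q(E_{ij})/\eps\in[0,1/\eps]$. Apply~\eqref{eq: parts} to each $Z_{ij}$ with the other entries fixed. Since the $P_{ij}$ are positive and sum to one,
\[
\E q=\eps\,\E\sum_{i,j}S_{ij}P_{ij}\le\beta\eps . \qedhere
\]
\end{proof}

In setting (B) the entries of $K$ cannot be varied separately. Moving $x_i$ along $e$ changes a whole row. Write $W_i(z)$ for the matrix whose $i$-th row is $z^\T$ and whose other rows vanish. Minimizing over $f$ first, we get
\begin{equation}\label{eq: row response}
Q(W_i(z))=\min_{g\in\R^n}\big[L_i(z-g)+L_{-i}(g)\big].
\end{equation}
We need to bound this from below by a multiple of $L_i(z)$. The obstacle is that row $i$ might be the only link between two groups of columns, in which case $g$ absorbs the perturbation. The next lemma excludes this when the rows are light, and also when the marginals are commensurable. In the latter case the reason is integrality: if one row is divided between two groups of columns, other rows must be divided as well.

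\begin{lemma}\label{lem: rows}
For every positive matrix $K$, every row $i$ and every $z\in\R^n$,
\begin{equation}\label{eq: light}
Q(W_i(z))\ge\Big(1-\frac\kappa s\Big)_{+}L_i(z).
\end{equation}
If the marginals are commensurable, then also
\begin{equation}\label{eq: integral}
Q(W_i(z))\ge\frac{s}{s+9\kappa}\,L_i(z).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $L_i\le\lambda L_{-i}$ as quadratic forms. For every $g$, the triangle and Cauchy--Schwarz inequalities give
\[
L_i(z)\le\Big(\sqrt{L_i(z-g)}+\sqrt{\lambda L_{-i}(g)}\Big)^2\le(1+\lambda)\big[L_i(z-g)+L_{-i}(g)\big].
\]
By~\eqref{eq: row response}, $Q(W_i(z))\ge L_i(z)/(1+\lambda)$. It remains to find $\lambda$.

Since $P_{ij}\le a_i\le\kappa b_j$, we have $L_i\le\kappa V\le(\kappa/s)(L_i+L_{-i})$. If $s>\kappa$, we can take $\lambda=\kappa/(s-\kappa)$, which proves~\eqref{eq: light}. If $s\le\kappa$, then~\eqref{eq: light} is trivial.

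Now let the marginals be commensurable. We claim that
\begin{equation}\label{eq: interpolation}
L_i(g)^2\le8\kappa\,V(g)\,L_{-i}(g)\qquad\text{for all }g\in\R^n.
\end{equation}
We may assume $b^\T g=0$, so that the Euclidean norm satisfies $\|g\|^2\le m\kappa V(g)$. A transportation polytope with integer margins has integer vertices. Hence $mP$ is a convex combination of zero-one matrices with the same margins. In other words, there is a random map $\pi$ from rows to columns that always takes the value $j$ exactly $mb_j$ times, and for which $\pi(k)=j$ has probability $mP_{kj}$. Let $\pi'$ be an independent copy and put $\Delta_k=g_{\pi(k)}-g_{\pi'(k)}$. The mean of $\Delta_k^2$ is $2mL_k(g)$.

Draw an arc from $\pi(k)$ to $\pi'(k)$ for every row $k$. At each column the in-degree equals the out-degree, so the arcs decompose into simple cycles. If $\pi(i)\ne\pi'(i)$, there is consequently a path of distinct columns $j_0=\pi'(i),j_1,\dots,j_r=\pi(i)$ whose arcs belong to distinct rows other than $i$. The function $\Phi(x)=x|x|$ satisfies
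\[
\tfrac12(x-y)^2\le|\Phi(x)-\Phi(y)|\le|x-y|\,(|x|+|y|).
\]
We telescope $\Phi(g_j)$ along the path and use the Cauchy--Schwarz inequality:
\[
\Delta_i^2\le2\sum_{\nu=1}^r|g_{j_\nu}-g_{j_{\nu-1}}|\,\big(|g_{j_\nu}|+|g_{j_{\nu-1}}|\big)\le4\|g\|\Big(\sum_{k\ne i}\Delta_k^2\Big)^{1/2}.
\]
The resulting bound also holds if $\pi(i)=\pi'(i)$. Averaging over $\pi,\pi'$ with Jensen's inequality gives $2mL_i(g)\le4\|g\|\sqrt{2mL_{-i}(g)}$, and~\eqref{eq: interpolation} follows.

From~\eqref{eq: interpolation}, $L_i\le\kappa V$ and~\eqref{eq: gap} we obtain, at every $g$,
\[
L_iL=L_i^2+L_iL_{-i}\le9\kappa VL_{-i}\le\frac{9\kappa}{s}\,L\,L_{-i}.
\]
Thus we can take $\lambda=9\kappa/s$, which proves~\eqref{eq: integral}.
\end{proof}

\begin{theorem}\label{thm: sampled}
In setting \textup{(B)}, $\E s\le\gamma+\kappa$. If the marginals are commensurable, then
\[
\E\,\frac{s^2}{s+9\kappa}\le\gamma\qquad\text{and}\qquad\E s\le\gamma+3\sqrt{\gamma\kappa}.
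\]
\end{theorem}

\begin{proof}
Subtract a constant from $\eta$ so that $b^\T\eta=0$, and put $F_i=(P\eta)_i/a_i$. Increasing $\xi_i$ by $\tau$ multiplies $K_{ij}$ by $\exp(\tau\eta_j/\eps)$ and by a factor independent of $j$. The latter does not affect $P$. By Lemma~\ref{lem: response},
\[
Q(W_i(\eta))=\eps\,a_i\,\frac{\partial F_i}{\partial\xi_i}.
\]
Fix $x_i'$ and all other points. As a function of $\xi_i$, the quantity $F_i$ is then nondecreasing, has bounded derivative, and takes values in an interval of length $R$. Integrating against the conditional density gives $\E[\partial F_i/\partial\xi_i]\le DR$. If $J<\infty$, we can use~\eqref{eq: parts} instead. Since $\sum_ia_iF_i^2\le\sigma^2$,
\[
\E\sum_ia_i\frac{\partial F_i}{\partial\xi_i}=\E\sum_ia_iS_iF_i\le\sqrt J\,\sigma .
\]
The two estimates together say that
\begin{equation}\label{eq: mean response}
\E\sum_iQ(W_i(\eta))\le\gamma\sigma^2 .
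\end{equation}
On the other hand, $L(\eta)\ge s\sigma^2$ by~\eqref{eq: gap}. Summing~\eqref{eq: light} over $i$ shows that the sum in~\eqref{eq: mean response} is at least $(s-\kappa)\sigma^2$, which is the first assertion. For commensurable marginals, \eqref{eq: integral} shows that it is at least $s^2\sigma^2/(s+9\kappa)$, which is the second. The function $s\mapsto s^2/(s+9\kappa)$ is convex, so $(\E s)^2\le\gamma\,\E s+9\gamma\kappa$. This implies the third.
\end{proof}

Lemma~\ref{lem: rows} does not involve the cost, so the theorem extends to other smooth costs $C_{ij}=c(x_i,y_j)$. Let $c(\cdot,y_j)\in C^2(\R^d)$ have bounded Hessian, with $\|\nabla_xc\|\le G$ and $\Delta_xc\le H$, and assume the twist condition $\|\nabla_xc(x,y_j)-\nabla_xc(x,y_k)\|\ge\|y_j-y_k\|$. Let the $x_i$ be independent with densities $f_i\in W^{1,1}(\R^d)$ and $\E\|\nabla\log f_i(x_i)\|^2\le J$. For $z^{ir}=(-\partial_rc(x_i,y_j))_j$, Lemma~\ref{lem: response} gives
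\[
\frac{\partial}{\partial x_{ir}}(Pz^{ir})_i=\frac1\eps Q(W_i(z^{ir}))-\sum_jP_{ij}\,\partial_r^2c(x_i,y_j).
\]
By~\eqref{eq: parts}, $\E\sum_{i,r}Q(W_i(z^{ir}))\le\eps(G\sqrt J+H)$. The twist condition and~\eqref{eq: gap} give $\sum_{i,r}L_i(z^{ir})\ge s\Sigma^2$, where $\Sigma^2$ is the total variance of the targets. Hence Theorem~\ref{thm: sampled} holds with $\gamma=\eps(G\sqrt J+H)/\Sigma^2$.

\medskip
On a grid, a sum along each line takes the place of the expectation.

\begin{theorem}\label{thm: grid}
In setting \textup{(C)}, $s\le DR(\eps+hR/2)/\sigma^2$.
\end{theorem}

\begin{proof}
Consider one line, with points $x_i=x+\tau_ie$, and define
\[
\varphi(\tau)=\eps\log\sum_jv_j\exp\Big(\frac{\langle x+\tau e,y_j\rangle-\frac12\|y_j\|^2}{\eps}\Big),
\]
where $v$ is from~\eqref{eq: problem}. This function is convex and $\eta_{\min}\le\varphi'\le\eta_{\max}$, so $\int\varphi''\le R$. Put
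\[
d_i=\varphi(\tau_i+h)-2\varphi(\tau_i)+\varphi(\tau_i-h)=\int(h-|\tau-\tau_i|)_+\,\varphi''(\tau)\,d\tau .
\]
Since the $\tau_i$ are $h$-separated, the tent functions in these integrals sum to at most $h$. Hence the $d_i$ of one line sum to at most $hR$.

Let $Y,Y'$ be independent and equal to $\eta_j$ with probability $P_{ij}/a_i$. Then $d_i=\eps\log\E\cosh(h(Y-Y')/\eps)$. We have $\log\cosh r\ge r^2/(2+|r|)$, since for $r\ge0$ the inequality between the derivatives reduces to $(2+r)^2\le2+2\exp(2r)$. With Jensen's inequality and $|Y-Y'|\le R$, this gives
\[
d_i\ge\frac{h^2}{\eps+hR/2}\cdot\frac{L_i(\eta)}{a_i}.
\]
Multiply by $a_i$ and sum, first along each line and then over the lines. We obtain $L(\eta)\le DR(\eps+hR/2)$, and~\eqref{eq: gap} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Theorems~\ref{thm: noisy}, \ref{thm: sampled} and~\ref{thm: grid} give $\E s\le\delta$. By Markov's inequality, $s\le t$ with probability at least $1-\delta/t$, and this holds surely in setting (C). On this event $\vartheta>0$ and $1<\omega\le\opt$. By~\eqref{eq: rate}, $r=\sqrt{\rho(\omega)}$ solves $r^2-\omega\vartheta r+\omega-1=0$. The weighted inequality of arithmetic and geometric means gives
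\[
\vartheta=\frac1\omega\,r+\frac{\omega-1}{\omega}\,r^{-1}\ge r^{(2-\omega)/\omega}=r^{\sqrt t},
\]
which is~\eqref{eq: speedup}.
\end{proof}

\section{Illustration by examples}\label{sec: examples}

We test the bounds on three families for which $s$ can be computed or estimated from below.

The first has Gumbel noise, $C^0=0$, uniform marginals and $\eps\le1$. Fix $n$ and let $m\to\infty$. The vector $g=\log v$ minimizes $\frac1m\sum_i\log(K\exp g)_i-b^\T g$. These convex functions converge almost surely to a limit that is symmetric in the coordinates and strictly convex modulo constants. Hence $g\to0$ modulo constants. Let $p_j\propto\exp(Z_{1j}/\eps)$ be a normalized row of $K$. By symmetry, \eqref{eq: gap} and~\eqref{eq: parts} with the Gumbel score $1-\exp(-Z_{1j})$,
\[
s\to\frac n{n-1}\,\E\sum_jp_j(1-p_j)=\frac{n\eps}{n-1}\Big(1-\E\sum_jp_j\exp(-Z_{1j})\Big).
\]
The last sum increases with $\eps$, so it is at most $n/\sum_j\exp(Z_{1j})$. As $n\to\infty$ this ratio tends to zero, because $\E\exp(Z_{11})=\infty$. It is also uniformly integrable, being at most $\frac1n\sum_j\exp(-Z_{1j})$. Thus $s\to\eps$ in the iterated limit, while the bound~\eqref{eq: delta A} tends to $4\eps$.

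\medskip
The second family is the continuous analogue of setting (B). Let $X$ be standard normal in $\R^d$, and let $(X,Y)$ be the entropic plan. Its density with respect to the product of the marginals has the form $\exp((\langle x,y\rangle-\varphi(x)-\psi(y))/\eps)$. Now $\vartheta$ is the norm of $g\mapsto\E[g(Y)|X]$ on centered square integrable functions. We take $\gamma=\eps/\sigma$, with $\sigma^2$ the largest eigenvalue of $\Cov(Y)$. If $d=1$ and $Y$ is normal, the plan is normal and $\vartheta$ is its correlation coefficient. The off-diagonal entry of its precision matrix is $-1/\eps$, which means $s=\gamma\vartheta$. Thus $s/\gamma\to1$ as $\eps\to0$.

For log-concave targets, $\gamma$ remains correct up to a constant. The lower estimate below is of the kind studied in~\cite{CDV,CCGT} and uses the pair of covariance inequalities from~\cite{CP}. We include it only to test the size of $\gamma$.

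\begin{proposition}
If $Y$ has a compactly supported log-concave density, then $c\gamma\vartheta^2\le s\le\gamma\vartheta$, where $c>0$ is a universal constant.
\end{proposition}

\begin{proof}
Let $X_e,Y_e$ be the coordinates along a leading eigenvector of $\Cov(Y)$. Since $\Var(Y_e|x)=\eps\,\partial_e\E[Y_e|x]$, integration by parts gives $s\sigma^2\le\E\Var(Y_e|X)=\eps\,\E[X_eY_e]\le\eps\vartheta\sigma$.

The function $\varphi$ is Lipschitz and $\psi$ is bounded on the support of $Y$, so the conditional expectation is a Hilbert--Schmidt operator. Take centered $f,g$ of unit variance with $\E[g|x]=\vartheta f(x)$ and $\E[f|y]=\vartheta g(y)$. They are smooth, and $\E\Var(f|Y)=\E\Var(g|X)=s$. Put $H(x)=\Cov(Y|x)/\eps^2$. From $\vartheta\nabla f=\Cov(g,Y|x)/\eps$ and the Cauchy--Schwarz inequality,
\[
\vartheta^2\,\nabla f^\T H^{-1}\nabla f\le\Var(g|x).
\]
The negative log-density of $X$ given $y$ has Hessian $I+H$. The Brascamp--Lieb inequality~\cite{BL} therefore states that $\Var(F|y)\le\E[\nabla F^\T(I+H)^{-1}\nabla F\,|\,y]$. Apply it to $F=f+\langle\zeta,\cdot\rangle$ with $\zeta=\Cov(f,X|y)=\eps\vartheta\nabla g(y)$. Using $(p+\zeta)^\T(I+H)^{-1}(p+\zeta)\le p^\T H^{-1}p+\|\zeta\|^2$, we get
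\[
\Var(f|y)+2\|\zeta\|^2\le\E[\nabla f^\T H^{-1}\nabla f\,|\,y]+\|\zeta\|^2 .
\]
Averaging gives $s+\eps^2\vartheta^2\,\E\|\nabla g\|^2\le s/\vartheta^2$. The Kannan--Lov\'asz--Simonovits inequality~\cite[Theorem~1.1]{BKL} states that $\Var g\le c^{-2}\sigma^2\,\E\|\nabla g\|^2$ for every log-concave law, with universal $c$. Hence $s^2\ge c^2\gamma^2\vartheta^4$.
\end{proof}

For $\gamma\le\frac12$, it follows from~\eqref{eq: rate} and~\eqref{eq: speedup} that the choice $\omega=2/(1+\sqrt\gamma)$ makes $-\log\rho(\omega)$ optimal up to a universal factor in this family.

\medskip
The third family shows that finite problems can have a much larger gap than $\gamma$. For incommensurable marginals this is easy to see. Take $d=1$, $n=2$, $m$ odd and uniform weights. As $\eps\to0$, the median point is split evenly and all others become unsplit, so $s\to1/m=\kappa/2$. It also happens for commensurable marginals.

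\begin{proposition}\label{prop: two thirds}
There is $c>0$ with the following property. For every integer $N\ge2$ and $\eps=N^{-3}$, setting \textup{(B)} has an instance with $m=n$, uniform marginals and $\gamma\le5\eps$, for which $s\ge c\,\eps^{2/3}$ with probability at least $\frac12$.
\end{proposition}

\begin{proof}
It suffices to find an instance with commensurable marginals, because repeating the $j$-th target $mb_j$ times does not change $\vartheta$. We first allow forbidden entries. Let $k=N^2$. There is a column $*$ with $\eta_*=1$, and there are columns $0,\dots,N$ with $\eta_j=0$. The $m=3k+N$ rows have the following admissible columns:
\begin{itemize}
\item a group $A$ of $k$ rows may use $\{0,*\}$, and a group $B$ of $k$ rows may use $\{N,*\}$;
\item for each $j=1,\dots,N$, one \emph{path row} may use $\{j-1,j\}$;
\item $k$ further rows may use only $*$.
\end{itemize}
Put $mb_*=k+1$, $mb_0=mb_N=k$, and $mb_j=1$ otherwise. Let the $\xi_i$ be uniform on $[0,1]$ and $K_{ij}=\exp(\xi_i\eta_j/\eps)$ on admissible entries. Then $D=R=1$ and $\sigma^2=b_*(1-b_*)\ge\frac15$.

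The marginal constraints force all path rows to send the same fraction $p$ of their mass to the left. If $q_i$ is the fraction that row $i$ sends to $*$, they also force $\sum_Aq_i=p$ and $\sum_Bq_i=1-p$. These constraints have a solution that is positive on all admissible entries, so the scaling~\eqref{eq: problem} exists. It satisfies
\[
\frac{v_0}{v_N}=\Big(\frac p{1-p}\Big)^N,\qquad
\frac{q_i}{1-q_i}=\exp(\xi_i/\eps)\cdot\begin{cases}v_*/v_0,&i\in A,\\ v_*/v_N,&i\in B.\end{cases}
\]
With probability at least $(1-\exp(-2))^2>0.7$, the largest $\xi_i$ in each of $A$ and $B$ exceeds $1-2/k$. Assume this, and by symmetry assume $p\le\frac12$. The odds $q_i/(1-q_i)$ are at most one for the top row of $A$, and at least $1/(2k)$ for the top row of $B$. Hence
\[
\Big(\frac p{1-p}\Big)^N\ge\frac{\exp(-2N)}{2N^2}\ge\exp(-4N),
\]
and so $p(1-p)\ge\exp(-4)/4$.

Let $\mathcal E(z)$ be the sum of the squared increments of $z$ around the cycle $*,0,1,\dots,N,*$. In each of $A$ and $B$ we have $\sum q_i(1-q_i)\ge p(1-p)$. Therefore $mL(z)\ge p(1-p)\mathcal E(z)$. Also,
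\[
mV(z)\le\sum_jmb_j(z_j-z_*)^2\le k\,\mathcal E(z)+N^2\mathcal E(z).
\]
By~\eqref{eq: gap}, $s\ge\exp(-4)/(8N^2)$.

To obtain a quadratic cost, let $y_j$ consist of $\eta_j$ followed by the $j$-th unit vector. Let $x_i'$ have entry $0$ at the admissible columns and $-T$ at the others. Up to row and column factors, $K_{ij}=\exp((\xi_i\eta_j+x'_{ij})/\eps)$. The plan uniquely minimizes $\sum P_{ij}\log(P_{ij}/K_{ij})$ under the marginal constraints, and $T$ acts as a penalty on the forbidden entries. For every $\xi$, it thus converges to the plan above as $T\to\infty$, and $s$ converges too. A sufficiently large fixed $T$ gives the claim with $c=\exp(-4)/16$.
\end{proof}

The uniform densities in this example have $J=\infty$. We do not know whether, for commensurable marginals, $\E s$ is always bounded by a universal multiple of $\eps\sqrt J/\sigma$.

\end{document}
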